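\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\var}{\mathbb V\mathrm{ar}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\large\textbf{A SHARP MIXING THRESHOLD AND THE MIXING EXPONENT\\ OF SAMPLED FRACTIONAL L\'EVY MOVING AVERAGES}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent\textit{Abstract:}
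We study the L\'evy-driven moving averages behind fractionally integrated continuous-time volatility models. The kernel is $(a+t)^{d-1}$ with $a>0$ and $d<0$, or belongs to a class of completely monotone functions with the same decay. The process is sampled at spacing $\Delta$. Let the driving process be compound Poisson with rate $\lambda$ and finite variance. If $2\lambda\Delta<1$, the samples after any fixed time determine every jump since time $-\infty$, so that strong mixing fails. If $2\lambda\Delta>1$ and the jump sizes have a lower semicontinuous density, the samples are absolutely regular, and both mixing coefficients are of order $n^{d+o(1)}$. Both proofs rest on a comparison principle for determinants of one-sided completely monotone kernels. As an application, the sampled volatility of a compound Poisson FICOGARCH$(1,d,1)$ process is not strongly mixing when $\lambda\Delta<1/4$.
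\end{quotation}

\section{Introduction}

Persistence in volatility is often modelled by passing a L\'evy process $S$ through a slowly decaying kernel $f$, which gives the stationary process
\begin{equation}\label{Z}
Z_t=\int_{-\infty}^t f(t-s)\,\dd S_s,\qquad t\in\R.
\end{equation}
An exponential kernel yields the model of Barndorff-Nielsen and Shephard (2001). Fractional kernels were proposed by Anh, Heyde and Leonenko (2002) and by Brockwell and Marquardt (2005). Haug, Kl\"uppelberg and Straub (2018) brought them into continuous-time GARCH modelling. The fractional subordinator which drives their FICOGARCH volatility is the integral of \eqref{Z} with $f(t)=|d|(a+t)^{d-1}$ and $d\in(-0.5,0)$.

Such models are observed on a grid, and inference depends on how fast the observations forget their past. For the COGARCH model, Haug et al.\ (2007) obtain asymptotic normality of moment estimators from strong mixing. Haug, Kl\"uppelberg and Straub (2018) propose to adapt such estimators to the fractional model. They show that the increments of the fractional subordinator have summable covariances, but do not address mixing.

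In this paper we decide when the samples of \eqref{Z} are mixing, for compound Poisson noise with a regular jump density and apart from one boundary value of the spacing, and we find the exponent of the mixing rate. The answer cannot be read off the covariances. One and the same process is absolutely regular on a coarse grid, while on a fine grid its remote future determines its whole history.

\subsection{Review of mixing results for L\'evy-driven models}

Most known results use a finite-dimensional Markov state. This applies to CARMA processes (Marquardt and Stelzer, 2007) and to generalised Ornstein--Uhlenbeck processes such as the COGARCH volatility (Fasen, 2010). Schlemm and Stelzer (2012) prove exponential absolute regularity for the innovations of sampled CARMA processes. Their result includes compound Poisson noise with a jump density and has no restriction on the spacing.

Less is known without such a state. Belomestny, Panov and Woerner (2019) obtain a mixing-type inequality for noise with a Gaussian component and kernels with exponentially decaying autocovariance. Curato and Stelzer (2019) work with weak dependence coefficients instead. The classical criteria for linear time series, such as that of Pham and Tran (1985), need innovations with a density, and the counterexample of Andrews (1984) has discrete innovations. Neither fits \eqref{Z}, where jumps fall between the sampling times and arbitrarily long intervals contain no jump.

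For a continuous record, Zhao (2026, Theorem 20.23) shows that a finite-activity fractional L\'evy process on any interval determines its jump history. This addresses a question of Norros and Saksman (2009). The argument uses derivatives of the path, which a fixed grid does not provide.

\subsection{The rate of innovation and total positivity}

Each jump carries two real parameters, its time and its size. A compound Poisson process therefore has $2\lambda$ degrees of freedom per unit time. This is the \emph{rate of innovation} of Vetterli, Marziliano and Blu (2002), and it suggests comparing $2\lambda$ with the sampling rate $1/\Delta$.

The count is far from a proof. On a fine grid there are infinitely many unknown jumps before the first observation. On a coarse grid one has to hide a change of the past by adjusting later jumps. An interval of length $m$ without jumps makes this adjustment exponentially ill-conditioned in $m$, and intervals of length of order $\log n$ occur before time $n$. A kernel that decays faster than any power can absorb the resulting polynomial loss, but a fractional kernel is too slow for that. We therefore use spare jumps, far ahead of each such interval, to cancel the influence of the past there almost exactly.

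Both difficulties are handled by a sign structure of the determinants $\det(f(t_i-s_j))$. It plays the part of the theorem of Schoenberg and Whitney (1953), although our kernels are not totally positive. It comes from tridiagonalising the generator and applying the positivity of Karlin and McGregor (1959). Yoo et al.\ (2005) used this device to exclude a sign problem in quantum impurity models. We combine it with a condensation identity, in the manner of Kuo (2004). The closest result in sampling theory known to us is the theorem of Belov, Kulikov and Lyubarskii (2023) on Gabor frames for Herglotz windows, which correspond to finite positive sums of one-sided exponentials.

\medskip
Section~\ref{s2} contains the two main theorems, and Section~\ref{s3} treats the FICOGARCH volatility. The comparison principle and its consequences are stated in Section~\ref{s4}. The proofs are given in the Appendix.

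\section{The sampled fractional moving average}\label{s2}

\begin{definition}\label{def:K}
Let $d<0$. A function $f\in L^2(\R)$ is a \emph{fractional kernel with parameter $d$} if $f=0$ on $(-\infty,0]$ and
\[
f(t)=\int_0^\infty e^{-tx}\,\mu(\dd x),\qquad t>0,
\]
where $\mu$ is a positive measure on $(0,\infty)$ which, on some interval $(0,x_0]$, has a density bounded above and below by positive multiples of $x^{-d}$.
\end{definition}

Then $f$ is integrable and $f(t)\asymp t^{d-1}$ for $t\ge1$. The kernel $(a+t)^{d-1}$ with $a>0$ is an example, with $\mu(\dd x)=x^{-d}e^{-ax}\dd x/\Gamma(1-d)$. Another is the Mittag-Leffler kernel $t^{\gamma-1}E_{\gamma,\gamma}(-t^\gamma)$ with $\gamma\in(1/2,1)$, for which $d=-\gamma$.

Throughout, $f$ is a fractional kernel, $S$ is a two-sided L\'evy process with $S_0=0$ and $\E S_1^2<\infty$, and $Z$ is given by \eqref{Z}. Put $\mathcal P=\sigma(Z_{k\Delta},k\le0)$ and $\mathcal F_n=\sigma(Z_{k\Delta},k\ge n)$. The mixing coefficients are
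\[
\alpha(n)=\sup_{A\in\mathcal P,\,B\in\mathcal F_n}|\PP(A\cap B)-\PP(A)\PP(B)|,\qquad
\beta(n)=\E\operatorname*{ess\,sup}_{B\in\mathcal F_n}|\PP(B\mid\mathcal P)-\PP(B)|.
\]
The samples are strongly mixing if $\alpha(n)\to0$, and absolutely regular if $\beta(n)\to0$. One always has $\alpha(n)\le\min(1/4,\beta(n))$; see Bradley (2007).

\subsection{Fine grids}

\begin{theorem}\label{thm:fine}
Let $S$ be compound Poisson with rate $\lambda>0$, and let $2\lambda\Delta<1$. Then $\mathcal F_n=\sigma(S_t,t\in\R)$ up to null sets for every $n\in\Z$. In particular, $\alpha(n)=1/4$ for all $n$.
\end{theorem}

The jump sizes need not have a density here. The theorem follows from a deterministic statement.

\begin{proposition}\label{prop:unique}
Let $\delta$ be a purely atomic signed measure on $\R$ with a locally finite set of atoms. Assume that $y(t)=\int f(t-s)\,\delta(\dd s)$ converges absolutely for all $t$, and that $x\mapsto\int_{(-\infty,0]}e^{sx}\delta(\dd s)$ belongs to $L^2(\mu)$. Let $\Gamma$ be the set of atoms in $(0,\infty)$, and let $\Sigma\subset(0,\infty)\setminus\Gamma$ be a locally finite set of zeros of $y$. If
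\[
D(t)=\#(\Sigma\cap(0,t])-\#(\Gamma\cap(0,t])
\]
satisfies $\liminf_{t\to\infty}D(t)/t>0$, then $\delta=0$ on all of $\R$.
\end{proposition}

\subsection{Coarse grids}

\begin{theorem}\label{thm:coarse}
Assume that the L\'evy measure of $S$ satisfies $\nu(\dd z)\ge\rho(z)\,\dd z$ for a lower semicontinuous function $\rho\ge0$ with $2\Delta\int\rho(z)\,\dd z>1$. Then there is $c>0$ such that, for all large $n$,
\[
c\,n^{d}\le\alpha(n)\le\beta(n)\le n^{d}\exp\big((\log n)^{0.97}\big).
\]
In particular, the samples are absolutely regular, and $\alpha(n)$ and $\beta(n)$ are both $n^{d+o(1)}$.
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item For compound Poisson noise with a lower semicontinuous jump density, the two theorems locate the transition at $2\lambda\Delta=1$, whatever the values of $a$ and $d$.
\item For gamma, inverse Gaussian and tempered stable subordinators, Theorem~\ref{thm:coarse} applies at every spacing.
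\item The upper bound remains true with $\sigma(S_t,t\le0)$ in place of $\mathcal P$. The number $0.97$ has no significance beyond being less than one.
\item The covariances of $Z$ decay like $n^{d-1}$, so the mixing coefficients are larger by a full power of $n$. For $d\in(-0.5,0)$ they are not summable.
\end{enumerate}
\end{remark}

\section{An application to the FICOGARCH model}\label{s3}

Let $L$ be compound Poisson with rate $\lambda>0$ and $\E L_1^4<\infty$. Let $S$ be its quadratic variation, and let $f(t)=|d|(a+t)^{d-1}$ for $t>0$, with $a>0$ and $d\in(-0.5,0)$. The fractional subordinator of Haug, Kl\"uppelberg and Straub (2018) is $S^{a,d}_t=\int_0^tZ_s\,\dd s$. For $\alpha_0,\alpha_1,\beta_1>0$ with $\beta_1>\alpha_1a^d\,\E S_1$, their stationary squared volatility is
\begin{equation}\label{vol}
\sigma_t^2=\alpha_0\beta_1\int_{-\infty}^t\exp\Big(\int_s^t(\alpha_1Z_v-\beta_1)\,\dd v\Big)\dd s .
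\end{equation}
The results of Section~\ref{s2} apply directly to the derivative $Z$ of $S^{a,d}$. Proposition~\ref{prop:unique} allows irregular sets of zeros, and for this reason it also reaches the non-linear process \eqref{vol}.

\begin{theorem}\label{thm:fico}
Let $\lambda\Delta<1/4$. For every $n\in\Z$, each of the sequences $(\sigma^2_{k\Delta})_{k\ge n}$ and $(S^{a,d}_{(k+1)\Delta}-S^{a,d}_{k\Delta})_{k\ge n}$ determines $(S_t)_{t\in\R}$ almost surely. Hence neither the sampled volatility nor the increments of the fractional subordinator are strongly mixing.
\end{theorem}

Thus a mixing property of the COGARCH volatility is lost under fractional integration on fine grids. We do not claim that the constant $1/4$ is optimal.

\section{Determinants of completely monotone kernels}\label{s4}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. With $e_t(x)=e^{-tx}$ we have $\ip{e_s}{e_t}=f(s+t)$. The letters $C$ and $c$ denote positive constants which may change from line to line.

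\subsection{A comparison principle}

\begin{definition}
A \emph{word} $\omega$ is a finite subset of $\R$ whose points are labelled \emph{source} or \emph{sink}. Its \emph{height} $H_\omega(v)$ is the number of sources minus the number of sinks in $(-\infty,v]$. The word is \emph{admissible} if $H_\omega\ge0$ and $H_\omega(\infty)=0$.
\end{definition}

Let $A_\omega=(f(t-s))$, with rows indexed by the sinks $t$ and columns by the sources $s$. Put $W(\omega)=|\det A_\omega|$ if this matrix is square and $W(\omega)=0$ otherwise, with $W(\emptyset)=1$. For an admissible $\omega$, a further source $p$ and a further sink $q>p$, put
\[
G_\omega(p,q)=W(\omega\cup\{p,q\})/W(\omega).
\]
This is the absolute value of a Schur complement. It is the size at time $q$ of the response to a unit jump at $p$, when jumps at the sources of $\omega$ are used to cancel the response at the sinks.

\begin{theorem}\label{thm:comp}
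Let $\omega$ and $\omega'$ be admissible words not containing $p$ and $q$.
\begin{enumerate}[(i)]
\item $W(\omega)>0$.
\item If $H_{\omega'}\ge H_\omega$ on $(p,q)$ and $H_{\omega'}\le H_\omega$ outside $[p,q]$, then $G_{\omega'}(p,q)\le G_\omega(p,q)$.
\end{enumerate}
\end{theorem}

For $\omega\subset(0,\infty)$, an \emph{output} of $\omega$ with initial state $\varphi\in L^2(\mu)$ is a function
\[
y(t)=\ip{\varphi}{e_t}+\sum_{\text{sources }s}c_sf(t-s),\qquad t>0,
\]
which vanishes at all sinks of $\omega$. Let $\bar\omega$ be the reflection of $\omega$ in the origin, with the labels exchanged.

\begin{lemma}\label{lem:out}
Let $\omega\subset(0,\infty)$ and $q\in(0,\infty)\setminus\omega$, and let $y$ be an output of $\omega$ with initial state $\varphi$.
\begin{enumerate}[(i)]
\item If $\bar\omega\cup\omega$ is admissible, then $G=G_{\bar\omega\cup\omega}(-q,q)$ satisfies
\[
G=\min\Big\{\Big\|e_q-\sum_{\text{sinks }t}w_te_t\Big\|^2:\ \sum_{t}w_tf(t-s)=f(q-s)\text{ for all sources }s\Big\},
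\]
and $|y(q)|\le\|\varphi\|\sqrt G$.
\item If $\omega\subset(0,q)$ is admissible, then $|y(q)|\le\|\varphi\|f(2q)^{1/2}$.
\item Let $R>0$. If $\omega\subset(0,q)$ is the disjoint union of an admissible word, $k\ge1$ sources before $b-2R-1$ and $k$ sinks in $(b,b+1)$, then
\[
|y(q)|\le\|\varphi\|\,f(R)^{1/2}\,\big(2(q-b)/R\big)^k.
\]
\end{enumerate}
\end{lemma}

\subsection{Quantitative bounds}

\begin{lemma}\label{lem:dist}
For $\ell\ge1$ and $v_0,\dots,v_k\in(0,\ell]$,
\[
\operatorname{dist}\big(e_{v_0},\operatorname{span}(e_{v_1},\dots,e_{v_k})\big)\ge c\,\ell^{(d-1)/2}\prod_{i=1}^k\frac{c\,|v_i-v_0|}{k\ell}.
\]
\end{lemma}

To vary the time of a jump as well as its size, we allow \emph{double sources}. A double source $s$ counts twice in the height and contributes the two columns $f(t-s)$ and $\partial_sf(t-s)$ to $A_\omega$. It is the limit of two simple sources, written with a divided difference. For a coefficient vector $\mathbf c$ and a time $T$ after all sources, put
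\[
\psi_{\mathbf c}=\sum_s\big(c_se_{T-s}+c'_s\,\partial_se_{T-s}\big),
\]
where $c_s'=0$ at simple sources. A word is \emph{$\ell$-regular} if it lies in $[1/\ell,\ell-1/\ell]$, has at most $\ell$ sinks, and its distinct points are at least $1/\ell$ apart.

\begin{lemma}\label{lem:reg}
Let $\ell\ge2$, and let $\omega$ be admissible and $\ell$-regular, possibly with double sources.
\begin{enumerate}[(i)]
\item If $T-s\ge1/\ell$ for all sources and $\|\mathbf c\|_1\le K\|\psi_{\mathbf c}\|$, then $\|\psi_{\mathbf c}\|\le\ell^CK^2\sup_{t>0}|\ip{\psi_{\mathbf c}}{e_t}|$.
\item $A_\omega$ is invertible and $\|A_\omega^{-1}\|\le\ell^{C\ell}$.
\item $|\partial_s\log W(\omega)|\le\ell^C$ for every source $s$.
\end{enumerate}
\end{lemma}

By (ii), the solution of a system with double sources is the limit of the solutions with split sources. Inequalities for such solutions which follow from Theorem~\ref{thm:comp} and Lemma~\ref{lem:out} therefore remain valid with double sources, and we use them in this form.

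\section{Conclusion and outlook}

For compound Poisson noise with a lower semicontinuous jump density, the samples of a fractional moving average change their nature at two samples per jump. With more samples the remote future determines the whole noise. With fewer the sequence is absolutely regular, and its mixing exponent is the fractional parameter $d$.

Several questions remain open. We have not treated the boundary $2\lambda\Delta=1$, nor removed the subpolynomial factor in Theorem~\ref{thm:coarse}. For the FICOGARCH volatility we have proved only the failure of mixing for $\lambda\Delta<1/4$, and we make no statement about the returns. Finally, the recovery results concern exact observations and known model parameters, and we do not claim that the recovery is numerically stable.

\appendix
\section{Appendix}

Rescaling time preserves Definition~\ref{def:K}, so we take $\Delta=1$. The proofs of Section~\ref{s4} come last and do not depend on the others.

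\subsection*{Proofs of Section \ref{s2}}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
Since $D(t)\to\infty$, there are arbitrarily large $t_0\notin\Gamma\cup\Sigma$ with $D(t)\ge D(t_0)$ for all $t\ge t_0$. It suffices to show that $\delta$ vanishes on $(-\infty,t_0]$. Move the origin to $t_0$ and count $D$ from there, so that $D\ge0$. The function $\varphi(x)=\int_{(-\infty,0]}e^{sx}\delta(\dd s)$ is still in $L^2(\mu)$. The last passage times $\tau_k=\sup\{t:D(t)<k\}$, $k\ge1$, are distinct and satisfy $\tau_k\le Ck$.

Let $q>0$ precede all points of $\Gamma\cup\Sigma$ in $(0,\infty)$. Take $T$ with $D(T)=\max_{[0,T]}D$; there are arbitrarily large such $T$. Let $\omega$ have sources $\Gamma\cap(0,T]$ and sinks $\Sigma\cap(0,T]$. The height of $\bar\omega\cup\omega$ near $\pm t$ is $D(T)-D(t\wedge T)\ge0$, so this word is admissible.

Let $\omega'$ consist of the sinks $\tau_1,\dots,\tau_{D(T)}$ alone. Since $D(t)\ge k$ for $t\ge\tau_k$, the height of $\bar\omega'\cup\omega'$ is at least that of $\bar\omega\cup\omega$, with equality on $[-q,q]$. Theorem~\ref{thm:comp} and Lemma~\ref{lem:out}(i) give
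\[
|y(q)|\le\|\varphi\|\operatorname{dist}\big(e_q,\operatorname{span}(e_{\tau_1},\dots,e_{\tau_{D(T)}})\big).
\]
The distance tends to zero as $T\to\infty$, by the usual M\"untz argument. Indeed, let $g\in L^2(\mu)$ be orthogonal to all $e_{\tau_k}$. The function $z\mapsto\int e^{-zx}g\,\dd\mu$ is analytic for $\Re z>0$ and bounded for $\Re z>q$. Its zeros $\tau_k$ violate the Blaschke condition, because $\sum1/\tau_k=\infty$. So it vanishes identically, and $g\perp e_q$.

Hence $\ip\varphi{e_q}=y(q)=0$ for all small $q>0$. By analyticity and uniqueness of Laplace transforms, $\varphi=0$ $\mu$-a.e. As $\varphi$ is analytic on $(0,\infty)$ and $\mu$ has a positive density on $(0,x_0]$, it vanishes identically. Thus $\delta=0$ on $(-\infty,0]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fine}]
The centred state $\varphi_S(x)=\int_{-\infty}^0e^{sx}\,\dd S_s-\E S_1/x$ satisfies
\begin{equation}\label{state}
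\E\|e_v\varphi_S\|^2=\var(S_1)\int_v^\infty f(2t)\,\dd t<\infty,\qquad v\ge0.
\end{equation}
Let $\mathcal N$ be the set of jump configurations such that no jump is at an integer, the number of jumps in $(0,t]$ is $\lambda t+o(t)$, the sum \eqref{Z} converges absolutely, and $\varphi_S\in L^2(\mu)$. This is a Borel set of probability one.

If two elements of $\mathcal N$ have the same samples for $k\ge n$, their difference satisfies the assumptions of Proposition~\ref{prop:unique} with $\liminf D(t)/t\ge1-2\lambda>0$. So they coincide. An injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995, Corollary 15.2). This proves the first claim.

Finally, $Z_0$ is infinitely divisible with infinite L\'evy measure, so its law is continuous. Thus $\mathcal P$ contains an event of probability $1/2$, and up to a null set this event lies in $\mathcal F_n$.
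\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coarse}, upper bound]
We bound $\beta(N)$ for large $N$. Constants may depend on $f$ and on the law of $S$.

\medskip\noindent\emph{Step 1: usable jumps.}
Choose non-negative $\chi\in C_c^\infty(0,1)$ and $r\in C_c^\infty(\R\setminus\{0\})$ with $\chi\le1$, $r^2\le\rho$ and $I=\int\chi^2\int r^2>1/2$. Divide each cell $(n-1,n)$ into $M$ equal \emph{slots}. The jumps of $S$ are the superposition of a Poisson measure with intensity $\chi^2(Ms\bmod1)\,r^2(z)\,\dd s\,\dd z$ and an independent remainder.

A slot is \emph{usable} if it contains exactly one point of the first measure, and that jump is then called usable too. Slots are usable independently with probability $p_0=(I/M)e^{-I/M}$. Fix $M$ with $2(M-1)p_0>1$. The first slot of each cell is \emph{reserved}, and the others are \emph{ordinary}.

Given the set of usable slots and the rest of $S$, the times and sizes of the usable jumps are independent. Their densities are proportional to $\chi^2(Ms\bmod1)$ on the slot and to $r^2(z)$. Fix $\eta>0$ such that these times are at distance more than $\eta$ from the ends of their slots.

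\medskip\noindent\emph{Step 2: blocks.}
For $n\in\Z$ let $m$ be the least $j\ge1$ such that $(n-j,n]$ contains at least $j/2$ usable ordinary slots. The interval $(n-m,n]$ is the \emph{block} ending at $n$. By the choice of $M$, we have $\PP(m>j)\le e^{-cj}$.

The word of the block has the $m$ integers in it as sinks. Its sources are the latest $\lceil m/2\rceil$ usable ordinary jumps. All are double, except that the earliest is simple if $m$ is odd. By minimality of $m$, the word is admissible. Its height is at most $m$, and after a shift it is $Cm$-regular. So Lemma~\ref{lem:reg} bounds the norm of its inverse matrix by $(Cm)^{Cm}$.

Let $B_1$ be the block ending at $n$, let $B_2$ be the block ending at the left end of $B_1$, and so on. Their lengths are i.i.d. Put $u=\log n$. Call $n$ \emph{good} if, among the first $\lceil\exp(2u^{0.4})\rceil$ of these blocks,
\begin{enumerate}[(G1)]
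\item the lengths which exceed $u^{1/2}$ sum to at most $u^{1.05}$;
\item any $\lceil u^2\rceil$ consecutive blocks include one whose first slot is usable.
\end{enumerate}
For small $c$ we have $\E\exp(cm\mathbf 1_{\{m>\sqrt u\}})\le1+Ce^{-c\sqrt u}$. The exponential Markov inequality for (G1) and a union bound for (G2) give $\PP(n\text{ is not good})\le C\exp(-cu^{1.05})$. Hence all $n\ge N$ are good outside an event of probability $o(N^d)$. This event depends only on which slots in $(0,\infty)$ are usable. From now on we assume that all $n\ge N$ are good.

\medskip\noindent\emph{Step 3: stages.}
For $n\ge N$ put $\kappa=\lceil\exp(u^{1/4})\rceil$ and $k=\lceil u^{0.95}\rceil$. By (G1), fewer than $u^{0.15}$ of the blocks considered are longer than $u^{0.9}$. So there is a least integer $j\in[0,u^{0.15}]$ such that no $B_i$ with $\kappa^j<i\le\kappa^{j+1}$ is longer than $u^{0.9}$. Put $Q=\kappa^{j+1}\le\exp(2u^{0.4})$.

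The \emph{stage} ending at $n$ is $B_1\cup\dots\cup B_Q$. Its blocks with $i\le\kappa^j$ are \emph{protected}, and the earlier ones are \emph{preparatory}. Let the integer $b$ separate the two parts. Then $n-b\le Qu^{1.05}/\kappa$.

At most $u^{0.55}$ of the blocks with $Q/2<i\le Q$ are longer than $u^{1/2}$. So these blocks contain a run of at least $Q/u$ consecutive blocks of length at most $u^{1/2}$. By (G2) we can choose $k$ blocks of the run whose first slot is usable, each followed in time by at least $D_0=\lceil Q/u^3\rceil$ unchosen blocks of the run. The usable jumps in these $k$ reserved slots are the \emph{controls}. They are at least $D_0$ apart, they precede $b-Q/3$, and each lies between the words of two consecutive blocks, or before the first one.

The word of the stage consists of the words of its blocks, the controls as simple sources, and the $k$ \emph{extra sinks} $b+i\eta/(2k)$, $i=1,\dots,k$. It is admissible, and after a shift it is $\ell$-regular with $\ell=\exp(3u^{0.4})$. The \emph{free coordinates} $\theta$ of the stage are the sizes of its sources and the times of its double sources. Their number equals the number of sinks.

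Fix $N'>N$. Cover $[N,N']$ by stages from right to left. The first ends at $N'$, each further one ends at the left end of its predecessor, and we stop when the right end falls below $N$. A stage ending at $n$ lies in $(0.9n,n]$.

\medskip\noindent\emph{Step 4: the linear estimate.}
We apply Lemma~\ref{lem:out} with the origin at $N/2$. Consider the stage ending at $n$, with word $\omega$, for any value of $\theta$. Let $\omega_-$ be any admissible word between $N/2$ and $\omega$, and let $y_-$ be its output with initial state $\varphi$. Let $\mathbf c$ solve $A_\omega\mathbf c=-(y_-(t))_t$, where $t$ runs through the sinks of $\omega$. We claim that
\begin{equation}\label{key}
\|\mathbf c\|_1\le\exp(u^{0.96})\,\varepsilon,\qquad\text{where }\varepsilon=\|\varphi\|\,n^{(d-1)/2}.
\end{equation}

The system is block triangular. The coefficients of a protected block solve the system of that block. Its right-hand side consists of the values at its sinks of the output of everything before it. Lemma~\ref{lem:out}(iii), applied to the controls and the extra sinks with $R=Q/7$, bounds these values by
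\[
C\|\varphi\|\,(14u^{1.05}/\kappa)^k\le C\|\varphi\|\exp(-u^{1.2}/2).
\]
The inverse matrix of the block has norm at most $\exp(u^{1.1})$, by (G1). So the protected blocks contribute less than $\varepsilon$ to $\|\mathbf c\|_1$.

Now consider the remaining coefficients, which solve the system formed by the preparatory blocks, the controls and the extra sinks. Let $\omega_0$ be the union of the words of the preparatory blocks. Write the remaining coefficients as $\mathbf c^0+\mathbf c^1$, where $\mathbf c^0$ is zero at the controls and solves the equations at the sinks of $\omega_0$. Put $K_0=\exp(Cu^{0.9}\log u)$. Solving block by block with Lemma~\ref{lem:out}(ii) gives
\begin{equation}\label{c0}
\|\mathbf c^0\|_1\le\ell K_0\,\varepsilon .
\end{equation}
The response to $\mathbf c^1$ vanishes at the sinks of $\omega_0$. A unit jump at a control $\gamma$, compensated in the intervening blocks, has an effect of size at most $f(t-\gamma)\le C$ at a sink $t$ of a later block. This is Theorem~\ref{thm:comp}(ii), compared with the empty word. Hence
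\begin{equation}\label{c1}
\|\mathbf c^1\|_1\le\ell K_0\max_\gamma|c_\gamma| .
\end{equation}
Put $T=b+3\eta/4$ and $\psi=\psi_{\mathbf c^1}$. For $t>0$, the number $\ip\psi{e_t}$ is the difference of the values at $T+t$ of two outputs of admissible words, those with coefficients $\mathbf c^0+\mathbf c^1$ and $\mathbf c^0$. Lemma~\ref{lem:out}(ii) gives
\begin{equation}\label{psi}
\sup_{t>0}|\ip\psi{e_t}|\le C\varepsilon .
\end{equation}

Next we bound $\|\psi\|$ from below. Fix a control $\gamma$. Let $\omega_1$ be the union of $\omega_0$ and the other controls, and let $\omega_1^*$ be the union of $\omega_1$ and its reflection in $T$, with labels exchanged. Lemma~\ref{lem:out}(i), applied to the reflected half with origin $T$, shows that
\[
\|\psi\|^2\ge c_\gamma^2\,G_{\omega_1^*}(\gamma,2T-\gamma).
\]
Let $\omega_2$ consist of sources only, namely the other controls, $h=\lceil u^{1/2}\rceil$ points $\gamma+i\eta/(2h)$ with $i=1,\dots,h$, and $\lceil u^{0.9}\rceil$ points in $(\gamma+D_0/4,\gamma+D_0/2)$. The height of $\omega_0$ is zero on $[\gamma,\gamma+\eta]$, at most $u^{1/2}$ on $[\gamma,\gamma+D_0/2]$, and at most $u^{0.9}$ everywhere. Therefore $H_{\omega_2}\le H_{\omega_1}$ before $\gamma$, and $H_{\omega_2}\ge H_{\omega_1}$ on $(\gamma,T]$. Theorem~\ref{thm:comp} and Lemma~\ref{lem:out}(i) yield
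\[
G_{\omega_1^*}(\gamma,2T-\gamma)\ge G_{\omega_2^*}(\gamma,2T-\gamma)=\operatorname{dist}\big(e_{T-\gamma},\operatorname{span}(e_{T-s},s\in\omega_2)\big)^2 .
\]
Apply Lemma~\ref{lem:dist} with the length $2Qu^{1.05}$. Each of the $h$ points next to $\gamma$ contributes a factor of at least $\exp(-Cu^{0.4})$. Each of the at most $2u^{0.95}$ other points is at distance at least $D_0/4$ from $\gamma$, and contributes at least $u^{-C}$. Thus $|c_\gamma|\le\exp(Cu^{0.95}\log u)\|\psi\|$.

Together with \eqref{c1}, this gives $\|\mathbf c^1\|_1\le K\|\psi\|$ with $K=\exp(Cu^{0.95}\log u)$. By Lemma~\ref{lem:reg}(i) and \eqref{psi}, we obtain $\|\mathbf c^1\|_1\le\ell^CK^3\varepsilon$. With \eqref{c0}, this proves \eqref{key}.

\medskip\noindent\emph{Step 5: one stage in Hellinger distance.}
Condition on all of $(S_t)_{t>0}$, including the set of usable slots, except for the free coordinates of the stages. For one stage, $\theta$ has a product density $p$, where $\sqrt p$ is smooth with compact support and $\int|\nabla\sqrt p|^2\le C\ell$. Let $\Psi(\theta)$ be the contribution of the sources of the stage to $Z$ at its sinks. We consider $\Psi$ on an open neighbourhood of the support of $p$ in which the sizes are bounded away from $0$ and $\infty$ and the times keep the margin $\eta$.

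The Jacobian $\Psi'$ is $A_\omega$, with each derivative column multiplied by the size of its jump. So it is invertible, and Lemma~\ref{lem:reg}(iii) gives $|\nabla\log|\det\Psi'||\le\ell^C$.

For two values of $\theta$, the difference of the jump measures is carried by the sources of an admissible word with the same sinks. To see this, replace each double source by its two positions, adding a second point of the slot if they coincide. By Theorem~\ref{thm:comp}(i), $\Psi$ is therefore injective.

Hence $\Psi(\theta)$ has the density $g=(p/|\det\Psi'|)\circ\Psi^{-1}$, and $\sqrt g$ is smooth with compact support. For a vector $\mathbf y$ and $V=(\Psi')^{-1}\mathbf y$, a change of variables gives
\begin{align}
\int\big(\sqrt{g(\cdot+\mathbf y)}-\sqrt g\big)^2
&\le\int(\mathbf y\cdot\nabla\sqrt g)^2
=\int\Big(V\cdot\nabla\sqrt p-\tfrac12\sqrt p\;V\cdot\nabla\log|\det\Psi'|\Big)^2\dd\theta\nonumber\\
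&\le\ell^C\sup_\theta|A_\omega^{-1}\mathbf y|^2.\label{hell}
\end{align}

\medskip\noindent\emph{Step 6: conclusion.}
Take two independent copies $S^1,S^2$ of the past $(S_t)_{t\le0}$. For $t>N/2$, the difference of their contributions to $Z_t$ is $\ip\varphi{e_{t-N/2}}$, where $\varphi=e_{N/2}(\varphi_{S^1}-\varphi_{S^2})$. Formula \eqref{state} holds for every L\'evy process with finite variance, and gives $\E\|\varphi\|\le CN^{d/2}$.

Keep the conditioning of Step 5, and let $P_1$ and $P_2$ be the laws of the values of $Z$ at all sinks of all stages under the two pasts. These values include $Z_N,\dots,Z_{N'}$. Reveal them stage by stage, in increasing time.

Suppose that the values in the earlier stages are given and are possible under both pasts. By injectivity, they determine the earlier free coordinates under each past. The two conditional laws in the next stage are then translates of $g$. The vector $\mathbf y$ by which they differ consists of the values at the sinks of an output $y_-$ as in Step 4. Here $\omega_-$ is the admissible word which carries the difference of the earlier jumps.

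By \eqref{key} and \eqref{hell}, the Hellinger affinity of these two conditional laws is at least $1-h_n^2$, where
\[
h_n^2=\|\varphi\|^2\,n^{d-1}\exp\big(3(\log n)^{0.96}\big).
\]
This bound does not depend on the earlier values. Integrating out the stages from the last to the first, as in Kakutani's theorem, shows that the affinity of $P_1$ and $P_2$ is at least $1-\sum_{n\ge N}h_n^2$. Therefore
\[
\|P_1-P_2\|_{TV}\le\Big(2\sum_{n\ge N}h_n^2\Big)^{1/2}\le C\|\varphi\|\,N^{d/2}\exp\big(2(\log N)^{0.96}\big).
\]
By convexity of the total variation distance, we may average over the conditioning and over the second past. Adding the exceptional probability of Step 2 gives
\[
\E\big\|\PP\big((Z_N,\dots,Z_{N'})\in\cdot\mid S_t,t\le0\big)-\PP\big((Z_N,\dots,Z_{N'})\in\cdot\big)\big\|_{TV}\le CN^d\exp\big(2(\log N)^{0.96}\big),
\]
uniformly in $N'$. Letting $N'\to\infty$ proves the upper bound.
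\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coarse}, lower bound]
Put $U=n^{-1/2}\sum_{k=1-n}^0Z_k=\int g_1\,\dd S$ and $V=n^{-1/2}\sum_{k=n}^{2n-1}Z_k=\int g_2\,\dd S$. Let $F(t)=\sum_{k\in\Z}f(t+k)$, which is periodic and square integrable on $(0,1)$.

The function $g_1$ is supported in $(-\infty,0)$, is at most $n^{-1/2}F(-s)$, and has integral $\sqrt n\int f$. On $(-\infty,0)$ we have $g_2\le Cn^{d-1/2}$, and on $(-2n,0)$ we have $g_2\ge cn^{d-1/2}$. Hence $\int g_1g_2\asymp n^d$ and $\int g_1^2=\int g_2^2\le\int_0^1F^2$.

With $\tau^2$ the Gaussian variance of $S$, the L\'evy--Khintchine formula gives $\E e^{i(U+V)}=e^{\zeta}\,\E e^{iU}\,\E e^{iV}$, where
\[
\zeta=-\tau^2\int g_1g_2\,\dd s+\iint(e^{izg_1}-1)(e^{izg_2}-1)\,\nu(\dd z)\,\dd s.
\]
Since $|(e^{iv}-1)(e^{iw}-1)+vw|\le C|vw|\min(1,|v|+|w|)$, dominated convergence yields
\[
\Big|\zeta+\var(S_1)\int g_1g_2\Big|\le Cn^d\iint z^2f(t)\min\big(1,|z|n^{-1/2}(F(t)+1)\big)\,\dd t\,\nu(\dd z)=o(n^d).
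\]
Moreover, $|\E e^{iU}|=|\E e^{iV}|\ge\exp(-\var(U)/2)\ge c$. Thus $|\E e^{i(U+V)}-\E e^{iU}\E e^{iV}|\ge cn^d$. By the covariance inequality for bounded variables, the left-hand side is at most $16\alpha(n)$.
\end{proof}

\subsection*{Proof of Section \ref{s3}}

\begin{proof}[Proof of Theorem \ref{thm:fico}]
Restrict the set $\mathcal N$ in the proof of Theorem~\ref{thm:fine} to configurations for which \eqref{vol} is finite. It still has probability one, by the ergodic theorem and $\E Z_0=a^d\,\E S_1$. Consider two such configurations, with processes $Z,\sigma^2$ and $\tilde Z,\tilde\sigma^2$, and put $y=Z-\tilde Z$. Almost everywhere,
\[
(\sigma^2-\tilde\sigma^2)'=(\alpha_1Z-\beta_1)(\sigma^2-\tilde\sigma^2)+\alpha_1\tilde\sigma^2y .
\]
If $\sigma_k^2=\tilde\sigma_k^2$ for all $k\ge n$, variation of constants gives $\int_k^{k+1}w_ky\,\dd t=0$ with a positive function $w_k$. If the increments of $S^{a,d}$ agree, the same holds with $w_k=1$.

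In a cell where neither configuration jumps, $y$ is continuous and therefore has a zero. Up to time $t$ there are at least $(1-2\lambda)t-o(t)$ such cells, and at most $2\lambda t+o(t)$ jumps. Since $1-4\lambda>0$, Proposition~\ref{prop:unique} shows that the configurations coincide. Measurability follows as before. The past of either sequence is then non-trivial and contained in every future, which excludes strong mixing.
\end{proof}

\subsection*{Proofs of Section \ref{s4}}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
Let $h=x_0/(3k\ell)$ and $(\mathcal Tg)(x)=g(x+h)$. The operator $\prod_{i=1}^k(\mathcal T-e^{-v_ih})$ annihilates $e_{v_1},\dots,e_{v_k}$. It multiplies $e_{v_0}$ by a number of modulus at least $\prod_i(e^{-x_0}h|v_i-v_0|)$. With Lebesgue measure, its norm from $L^2[x_0/(3\ell),x_0/\ell]$ to $L^2[x_0/(3\ell),2x_0/(3\ell)]$ is at most $2^k$. On the first interval the density of $\mu$ is at least $c\ell^d$. On the second, $e_{v_0}$ has norm at least $c\ell^{-1/2}$.
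\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:out}, given Theorem \ref{thm:comp}]
(i) Let $A=A_\omega$, and let $B=(f(t+t'))$ be the Gram matrix of the sinks. Up to a permutation, the matrix of $\bar\omega\cup\omega$ is $\left(\begin{smallmatrix}B&A\\A^\top&0\end{smallmatrix}\right)$. Adding $\pm q$ borders it by the vectors $\mathbf b=(f(q+t))_t$ and $\mathbf a=(f(q-s))_s$, with corner $f(2q)$. Let $Bw+Av=\mathbf b$ and $A^\top w=\mathbf a$. These are the Lagrange equations of the convex minimisation problem, and the Schur complement is
\[
f(2q)-\mathbf b\cdot w-\mathbf a\cdot v=f(2q)-2\,\mathbf b\cdot w+w^\top Bw=\Big\|e_q-\sum w_te_t\Big\|^2.
\]
Moreover, $y(q)=y(q)-\sum w_ty(t)=\ip\varphi{e_q-\sum w_te_t}$.

(ii) Compare $\bar\omega\cup\omega$ with the empty word.

(iii) Let $\tau_1,\dots,\tau_k$ be the distinguished sinks and put $z=b-R$. Let $\omega'$ have sinks $\tau_i$ and sources $2z-\tau_i$. Then $H_\omega\ge H_{\omega'}$, so $G$ is at most the minimum in (i) for $\omega'$. The constraints for $\omega'$ say that $\sum w_ie_{\tau_i-z}$ is the orthogonal projection of $e_{q-z}$ on the span of the $e_{\tau_i-z}$. Since $e_z\le1$, it follows that $\sqrt G$ is at most the distance of $e_{q-z}$ from this span. Polynomial interpolation of $v\mapsto e^{-vx}$ at the points $\tau_i-z$ gives an element of the span whose error is at most
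\[
x^ke^{-Rx}(q-b)^k/k!\le\big(2(q-b)/R\big)^ke^{-Rx/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
\emph{Step 1: positivity for finitely many atoms.}
Suppose first that $\mu$ has exactly $r$ atoms. Orthonormalise $1,x,\dots,x^{r-1}$ in $L^2(\mu)$ and change every second sign. In the resulting basis $\epsilon_1,\dots,\epsilon_r$, multiplication by $x$ is a tridiagonal matrix $J$ with negative off-diagonal entries. The constant function $\mathbf 1$ is a positive multiple of $\epsilon_1$.

On the exterior algebra we use the basis $\epsilon_{i_1}\wedge\dots\wedge\epsilon_{i_j}$, $i_1<\dots<i_j$. Exterior multiplication by $\mathbf 1$ and contraction with $\mathbf 1$ have non-negative matrices. Let $P_g$ be the map induced by $e^{-gJ}$. In each degree, the generator of $P_g$ moves one index to a vacant neighbouring value, which preserves the order of the indices. So the generator is irreducible with non-negative off-diagonal entries, and $P_g$ has strictly positive entries in each degree for $g>0$.

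For a word $v_1<\dots<v_{2m}$, let $O_i$ be multiplication if $v_i$ is a source and contraction if $v_i$ is a sink. Let $X$ be the component of degree zero of
\begin{equation}\label{fock}
O_{2m}P_{v_{2m}-v_{2m-1}}O_{2m-1}\cdots P_{v_2-v_1}O_1\,1 .
\end{equation}
Then $X\ge0$, and $X>0$ if the word is admissible with height at most $r$.

Expanding the contractions expresses $X$ as a sum over the pairings of each sink $t$ with an earlier source $s$. A pairing contributes $\prod f(t-s)$ times $(-1)^{\text{number of crossings}}$. So $X$ is the Pfaffian of the skew-symmetric matrix whose $(i,j)$ entry, for $i<j$, is $f(v_j-v_i)$ if $v_i$ is a source and $v_j$ a sink, and zero otherwise. Its absolute value is $W$. Hence $W$ equals the Pfaffian taken in the order of time.

\medskip\noindent\emph{Step 2: comparison for finitely many atoms.}
Let $r$ be large compared with the sizes of the words. For four further points numbered $1,2,3,4$ in the order of time, write $W_{ij}$ for $W$ with the points $i$ and $j$ added to $\omega$, and similarly $W_{1234}$. The identity for overlapping Pfaffians (Knuth, 1996) reads
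\[
W(\omega)\,W_{1234}=W_{12}W_{34}-W_{13}W_{24}+W_{14}W_{23}.
\]
Sorting the indices by time has multiplied all terms by the same sign. Also, $W_{ij}=0$ if $i$ and $j$ have the same label.

Take as the four points $p$, $q$ and a pair $v<w$ with opposite labels, both in the same component of $\R\setminus\{p,q\}$. Assume that $\omega\cup\{v,w\}$ is admissible. One product on the right is $W(\omega\cup\{p,q\})W(\omega\cup\{v,w\})$, with a plus sign, and one product vanishes. The remaining product has a plus sign if the four labels alternate, and a minus sign otherwise.

So adding the pair increases $G_\omega(p,q)$ if the labels alternate, and decreases it otherwise, in the weak sense. Equivalently, adding or removing a pair decreases $G_\omega(p,q)$ if it raises the height inside $(p,q)$ or lowers the height outside $[p,q]$.

Now let $\omega$ and $\omega'$ be as in (ii). A point with different labels in the two words can be moved slightly in one of them, which preserves the hypotheses. By continuity we may assume that there is no such point. Then $H_{\omega'}-H_\omega$ has unit jumps, each at a point which belongs to exactly one of the words. Its level sets write it as a sum of indicators of intervals inside $(p,q)$, minus a sum of indicators of intervals outside $[p,q]$.

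We change the height on one such interval $(v,w)$ at a time. If $v$ and $w$ are both to be added, or both to be removed, this is a move of the kind just considered. Otherwise we split the interval at an auxiliary point, add that point together with the new endpoint, and then remove it together with the old endpoint. All intermediate heights are at least $\min(H_\omega,H_{\omega'})\ge0$. This proves (ii), and hence Lemma~\ref{lem:out}, for such measures $\mu$.

\medskip\noindent\emph{Step 3: the general case.}
Still with finitely many atoms, let $\omega\subset(0,T)$ be admissible, and let $\varsigma$ be the least eigenvalue of the Gram matrix of the functions $e_t$ at its sinks. Given $\mathbf c$, choose $\varphi$ with $(\ip\varphi{e_t})_t=-A_\omega\mathbf c$ and $\|\varphi\|\le\varsigma^{-1/2}|A_\omega\mathbf c|$. Then $\varphi$ and $\mathbf c$ define an output, and Lemma~\ref{lem:out}(ii) at time $T+t$ gives
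\begin{equation}\label{obs}
|\ip{\psi_{\mathbf c}}{e_t}|\le2\,\varsigma^{-1/2}f(2T)^{1/2}\,|A_\omega\mathbf c|,\qquad t>0.
\end{equation}
A general $\mu$ can be approximated by measures with finitely many atoms, their number tending to infinity, so that the kernels converge locally uniformly on $(0,\infty)$. Inequality \eqref{obs} involves only finitely many values of $f$, and $\varsigma>0$ in the limit by Lemma~\ref{lem:dist}. So \eqref{obs} holds for $\mu$.

If $A_\omega\mathbf c=0$, then $\|\psi_{\mathbf c}\|^2=\sum c_s\ip{\psi_{\mathbf c}}{e_{T-s}}=0$, and $\mathbf c=0$ by Lemma~\ref{lem:dist}. This proves (i). Part (ii) now follows by passing to the limit.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
As $f$ is integrable and completely monotone, $f$ and its first four derivatives are bounded by $\ell^C$ on $[1/\ell,\infty)$.

(i) Put $\psi=\psi_{\mathbf c}$, $y(t)=\ip\psi{e_t}$ and $\varepsilon=\sup|y|$. On $[1/\ell,\infty)$, both $|y|$ and $|y''|$ are at most $\ell^C\|\psi\|$. Landau's inequality on a half-line shows that $|y|$ and $|y'|$ are at most $\ell^C(\varepsilon\|\psi\|)^{1/2}$ there. Therefore
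\[
\|\psi\|^2=\sum_s\big(c_sy(T-s)-c_s'y'(T-s)\big)\le K\|\psi\|\,\ell^C(\varepsilon\|\psi\|)^{1/2},
\]
which gives the claim.

(ii) Take $T=\ell$. Lemma~\ref{lem:dist} gives $\varsigma\ge\ell^{-C\ell}$. It also gives $\|\mathbf c\|_1\le\ell^{C\ell}\|\psi_{\mathbf c}\|$, as follows. Split each double source into two at distance $h$. The coefficient of the new point is $c'_s/h$, and the product in Lemma~\ref{lem:dist} contains exactly one factor $h$. Letting $h\to0$ bounds each $|c_s'|$. Subtract the derivative terms and apply the lemma again to bound each $|c_s|$. Inequality \eqref{obs} extends to double sources by continuity. Together with (i), it yields $\|\mathbf c\|_1\le\ell^{C\ell}|A_\omega\mathbf c|$.

(iii) We may assume that $\ell$ is large. Put $\Lambda=\ell^4$. On $[1/\ell,\infty)$, the part of $\mu$ above $\Lambda$ contributes at most $\ell^Ce^{-\ell^3/2}$ to $f$, $f'$ and $f''$. Hence there is a measure with finitely many atoms, all in $(0,\Lambda]$, whose kernel and its first two derivatives are within $e^{-\ell^2}$ of those of $f$ on $[1/\ell,2\ell]$. By (ii), passing to this measure changes $\partial_s\log W=\operatorname{tr}(A_\omega^{-1}\partial_sA_\omega)$ by at most $1$, and the new determinant satisfies $W\ge e^{-\ell^3}$.

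For the new measure we use \eqref{fock}. A double source is represented there by the limit of $h^{-1}OP_hO$, with $O$ the exterior multiplication, and this is again a non-negative matrix. Regard $W$ as a function of one gap $g\in[1/\ell,\ell]$ between consecutive points, with the other gaps fixed. The diagonal entries of $J$ are at most $\Lambda$, and all degrees which occur are at most $\ell$. So $E(g)=e^{\ell\Lambda g}W(g)$ is a power series with non-negative coefficients. Jensen's inequality gives
\[
0\le\frac{gE'(g)}{E(g)}\le\log_2\frac{E(2g)}{E(g)}\le\ell^C,
\]
where we used $W(2g)\le\ell^{C\ell}$ and $W(g)\ge e^{-\ell^3}$. Thus $|\partial_g\log W|\le\ell^C$. Moving a source changes at most two gaps, which proves (iii).
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. (1984). Non-strong mixing autoregressive processes. \emph{J. Appl. Probab.} 21, 930--934.
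\item Anh, V. V., C. C. Heyde and N. N. Leonenko (2002). Dynamic models of long-memory processes driven by L\'evy noise. \emph{J. Appl. Probab.} 39, 730--747.
\item Barndorff-Nielsen, O. E. and N. Shephard (2001). Non-Gaussian Ornstein--Uhlenbeck-based models and some of their uses in financial economics. \emph{J. R. Stat. Soc. B} 63, 167--241.
\item Belomestny, D., V. Panov and J. H. C. Woerner (2019). Low-frequency estimation of continuous-time moving average L\'evy processes. \emph{Bernoulli} 25. arXiv:1607.00896.
\item Belov, Y., A. Kulikov and Y. Lyubarskii (2023). Gabor frames for rational functions. \emph{Invent. Math.} 231. arXiv:2103.08959.
\item Bradley, R. C. (2007). \emph{Introduction to Strong Mixing Conditions}. Kendrick Press.
\item Brockwell, P. J. and T. Marquardt (2005). L\'evy-driven and fractionally integrated ARMA processes with continuous time parameter. \emph{Statist. Sinica} 15, 477--494.
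\item Curato, I. V. and R. Stelzer (2019). Weak dependence and GMM estimation of supOU and mixed moving average processes. \emph{Electron. J. Stat.} 13. arXiv:1807.05801.
\item Fasen, V. (2010). Asymptotic results for sample autocovariance functions and extremes of integrated generalized Ornstein--Uhlenbeck processes. \emph{Bernoulli} 16. arXiv:1002.4257.
\item Haug, S., C. Kl\"uppelberg, A. Lindner and M. Zapp (2007). Method of moment estimation in the COGARCH(1,1) model. \emph{Econom. J.} 10, 320--341.
\item Haug, S., C. Kl\"uppelberg and G. Straub (2018). Fractionally integrated COGARCH processes. \emph{J. Financ. Econom.} 16. arXiv:1501.03694.
\item Karlin, S. and J. McGregor (1959). Coincidence probabilities. \emph{Pacific J. Math.} 9, 1141--1164.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Knuth, D. E. (1996). Overlapping Pfaffians. \emph{Electron. J. Combin.} 3(2), R5.
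\item Kuo, E. H. (2004). Applications of graphical condensation for enumerating matchings and tilings. \emph{Theoret. Comput. Sci.} 319, 29--57.
\item Marquardt, T. and R. Stelzer (2007). Multivariate CARMA processes. \emph{Stochastic Process. Appl.} 117, 96--120.
\item Norros, I. and E. Saksman (2009). Local independence of fractional Brownian motion. \emph{Stochastic Process. Appl.} 119, 3155--3172.
\item Pham, T. D. and L. T. Tran (1985). Some mixing properties of time series models. \emph{Stochastic Process. Appl.} 19, 297--303.
\item Schlemm, E. and R. Stelzer (2012). Multivariate CARMA processes, continuous-time state space models and complete regularity of the innovations of the sampled processes. \emph{Bernoulli} 18, 46--63.
\item Schoenberg, I. J. and A. Whitney (1953). On P\'olya frequency functions III. \emph{Trans. Amer. Math. Soc.} 74, 246--259.
\item Vetterli, M., P. Marziliano and T. Blu (2002). Sampling signals with finite rate of innovation. \emph{IEEE Trans. Signal Process.} 50, 1417--1428.
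\item Yoo, J., S. Chandrasekharan, R. K. Kaul, D. Ullmo and H. U. Baranger (2005). On the sign problem in the Hirsch--Fye algorithm for impurity problems. \emph{J. Phys. A} 38. arXiv:cond-mat/0412771.
\item Zhao, G. (2026). Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.
\end{list}
\end{small}

\end{document}
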